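# Order-Preserving Parallel Methods for an Implicit Complementarity Problem: A Nearly Sharp Lower Bound on the Five-Point Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit complementarity problem for the five-point Laplacian on a square mesh of $n$ points, with one fixed smooth, increasing, componentwise obstacle map. For integer loads between $0$ and $n^3$, we prove that every parallel algorithm built from order-preserving operations needs time $\Omega(\sqrt n/\log^3 n)$ to approximate the least nonnegative solution with error below $1/2$. The number of processors is unrestricted, and in this model time $O(\sqrt n\log n)$ suffices. Hence order-preserving multisplitting methods cannot be scalable, even with exact subdomain solves and global linear solves. The proof also gives a polynomial lower bound on the monotone circuit depth of two-dimensional sandpile prediction with polynomially bounded heights. It further determines, up to logarithmic factors, the randomized communication complexity of local search on the planar grid with polynomially bounded values.

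**AMS subject classifications:** 65Y05, 90C33, 68Q11, 68Q17

**Key words:** Implicit complementarity problem, multisplitting, order-preserving method, communication complexity, abelian sandpile.

## 1. Introduction

Implicit complementarity problems describe equilibria in which an obstacle depends on the unknown state. Pang [20] analysed the basic iteration that freezes the obstacle, and Hong & Li [10] combined it with modulus-based splittings. Building on Bai & Zhang [3], Li & Hong [14] distributed the work over several processors. They tested their methods on the five-point Laplacian with an increasing componentwise obstacle map whose feasible set is disconnected. Their work raises the question of how much parallelism can achieve on such problems.

The classical theory for $M$-matrices rests on order preservation, and general principles suggest that planar order-preserving problems should be easy to parallelize. The Poisson equation can be solved by order-preserving operations in time $O(\log n)$, since the inverse matrix is nonnegative. Planar monotone Boolean circuits can be evaluated in polylogarithmic parallel time [22]. The polynomial depth lower bounds of Raz & McKenzie [21] and Göös & Pitassi [9] for monotone circuits use non-planar constructions. We show that a nearly maximal lower bound nevertheless holds on the five-point mesh.

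Consider the problem ICP$(q,M)$ of finding $u\in R^n$ such that

$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0. \tag{1.1}$$

We take $M$ to be the five-point Laplacian and

$$m(u)_x=u_x+\tfrac14\sin^2(\pi u_x),\qquad q=3\cdot\mathbf 1-\eta, \tag{1.2}$$

so that the load $\eta$ is the only input. The map $m$ is analytic, increasing and invertible. The basic iteration started from zero converges to the least nonnegative solution $u^*(\eta)$, which is nondecreasing in $\eta$.

Our main result, Theorem 4.2, concerns loads in $\{0,\dots,n^3\}^n$. It shows that the best order-preserving parallel time for approximating $u^*$ with error below $1/2$ is $\sqrt n$, up to logarithmic factors. Thus unlimited processors and global communication leave a delay of about one mesh diameter. The theorem does not cover algorithms that use operations which fail to preserve order, such as general modulus-based steps.

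The proof bears on two other problems.

* The vector $u^*(\eta)$ counts the topplings of the abelian sandpile $\eta$. Moore & Nilsson [18] asked whether the two-dimensional sandpile can be predicted quickly in parallel, and the question is still recorded as open [7, 16]. The usual hardness constructions fail because signals cannot cross [8]. We obtain an unconditional negative answer for monotone circuits, when heights up to $n^3$ are allowed. Montoya [17] earlier applied communication complexity to the monotone complexity of a different sandpile problem, the recognition of critical configurations.
* Babichenko, Dobzinski & Nisan [2] proved polynomial communication lower bounds for finding a local maximum of a sum of two functions on non-planar graphs, including the three-dimensional grid. We know of no earlier such bound for the planar grid. We obtain a nearly sharp one, with polynomially bounded values.

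Several of our tools are known. We use the passage from circuits to communication [12, 13], hidden random paths [1, 23], the comparison of two paths through their union [9, 11], and an information argument from [4]. The new step is to hide a path without any crossing gadget. We surround it with isolated negative values so that the mean at every site is independent of the path. We then show that local random changes of mean zero are hard to detect.

Section 2 contains notation and known lemmas, and Section 3 defines the class of methods. The main theorem is proved in Section 4, and its consequences are given in Section 5.

## 2. Preliminaries

Let $\Lambda=\{1,\dots,L\}^2$, $n=L^2$ and $o=(1,1)$. Throughout, $L$ is sufficiently large. A site $x=(x_1,x_2)$ lies in column $x_1$ and row $x_2$. We write $x\sim y$ for nearest neighbours, so that

$$(Mu)_x=4u_x-\sum_{y\in\Lambda,\ y\sim x}u_y .$$

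The number of neighbours of $x$ in a set $A$ is $\deg_A(x)$. Distances are in the maximum norm unless stated otherwise.

Under (1.2), the solutions of (1.1) are exactly the integer vectors with $\eta-Mu\le3$. The next lemma is the least action principle for sandpiles [6]. It holds on any rectangle.

**Lemma 2.1.** *Let $\eta$ be a real load. Start with $v=0$, and repeatedly increase $v_x$ by one at some site where $(\eta-Mv)_x>3$. This process stops at the least nonnegative solution $u^*(\eta)$.*

*Proof.* A large integer multiple of $x_2(L+1-x_2)$ is a nonnegative solution. Let $u$ be any nonnegative solution. If $v\le u$ and $v_x=u_x$, then $(Mv)_x\ge(Mu)_x$, so $v_x$ is not increased. Hence $v\le u$ throughout. □

In the basic iteration, $u^{k+1}$ solves the linear complementarity problem with obstacle $m(u^k)$. It is therefore the least real vector with $u\ge m(u^k)$ and $Mu+q\ge0$. From $u^0=0$ these iterates increase and stay below $u^*$. Their limit is a nonnegative solution, so it equals $u^*$.

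In a communication protocol, Alice and Bob hold separate inputs and share random coins. The cost is the maximum number of bits exchanged. The output is determined by the coins and the transcript.

**Lemma 2.2** ([19]). *Alice and Bob can compare two $k$-bit integers with error probability at most $\varepsilon$ at cost $O(\log(k/\varepsilon))$.*

**Lemma 2.3** ([12]). *Let $F$ be a monotone Boolean function. Suppose that, whenever Alice holds an input with $F=1$ and Bob one with $F=0$, a deterministic protocol of cost $C$ finds a bit equal to $1$ for Alice and $0$ for Bob. Then $F$ has a circuit of binary AND and OR gates of depth at most $C$.*

Write $\operatorname{TV}$ for total variation distance. The Hellinger metric is defined by $\mathfrak h^2(P,P')=1-\sum\sqrt{PP'}$, and satisfies $\operatorname{TV}\le\sqrt2\,\mathfrak h$.

**Lemma 2.4** ([4]). *If $\epsilon$ is a fair bit and $Y$ has conditional laws $P_0,P_1$ given $\epsilon$, then the mutual information, in bits, satisfies $I(Y;\epsilon)\ge\mathfrak h^2(P_0,P_1)$.*

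## 3. Order-Preserving Iteration Methods

An **order-preserving algorithm** is a finite acyclic circuit whose inputs are the numbers $\eta_x$ and real constants. It has two kinds of gates.

* An *elementary gate* computes any nondecreasing real function of at most five arguments. Its cost is $1$.
* A *block gate* receives a real load on a rectangle with sides at most $\ell$. It returns one component of the least nonnegative solution on that rectangle. Its cost is $\ell$.

The **time** of the algorithm is the largest total cost along a path. There is no restriction on the number of gates, their precision, or the work needed to design the circuit.

Maxima, minima, rounding and evaluation of $m$ are allowed. Multiplication by any fixed nonnegative matrix of order $n$ takes time $O(\log n)$, and this includes exact solves with fixed nonsingular $M$-matrices. Projected Jacobi steps are also allowed. After a change of variables, these are the modulus-based Jacobi steps with $\Omega=\operatorname{diag}(M)$. The following scheme is another special case.

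**Method 3.1 (order-preserving synchronous multisplitting)**

Step 1: Choose rectangles $\Lambda^1,\dots,\Lambda^\varsigma$ with sides at most $\ell$, possibly overlapping, and nonnegative weighting matrices $E_s$. Set $u^0=0$ and $k=0$.

Step 2: Form a load on each rectangle from $\eta$ and the previous iterates, by an order-preserving algorithm of time $O(\log n)$. In parallel, compute the least nonnegative solutions $v^{k,s}$ on the rectangles.

Step 3: Form $\sum_sE_sv^{k,s}$. Obtain $u^{k+1}$ by any further order-preserving correction of time $O(\log n)$. Set $k:=k+1$ and return to Step 2.

A **comparison** asks whether a real number known to Alice exceeds one known to Bob.

**Lemma 3.1.** *Suppose that an order-preserving algorithm of time $D$ has a larger output on Alice's load $\eta^A$ than on Bob's load $\eta^B$. Then $O(D)$ comparisons find a site $x$ with $\eta^A_x>\eta^B_x$.*

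*Proof.* The players walk backwards from the output, always to a node whose value is larger for Alice. At an elementary gate, five comparisons suffice. It remains to pass a block gate with $O(\ell)$ comparisons.

Let $M'$ be the matrix of the rectangle, $y^A,y^B$ the two loads, and $v^A,v^B$ the two solutions. The players know a site $x$ with $v^A_x\ge v^B_x+1$. Alice runs the process of Lemma 2.1. She assigns numbers $t_y\in(0,1)$ to the sites, increasing in the order of their last increments, and puts $t_y=0$ at sites never incremented. Let

$$f=v^A-t-v^B.$$

Then $f(x)>0$, and two values of $f$ can be compared with one comparison.

The players find a local maximum $z$ with $f(z)>0$ by bisection, as in [15]. They keep a rectangle containing the best site seen so far, initially $x$. This site is at least as good as every outside neighbour of the rectangle. They scan a line that bisects the longer side. If the best site lies on that line, they test its neighbours and stop if none is better. Otherwise the best site lies in one half, and they continue there. This takes $O(\ell)$ comparisons.

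Put $k=v^A_z-v^B_z\ge1$. For a neighbour $y$ of $z$, either $v^A_y-v^B_y\le k-1$, or $v^A_y-v^B_y=k$ and the last increment at $y$ comes after that at $z$. Let $v$ be Alice's vector just before the last increment at $z$. Then $v_z=v^B_z+k-1$ and $v_y\le v^B_y+k-1$ for $y\sim z$. Hence

$$y^A_z>3+(M'v)_z\ge3+(M'v^B)_z\ge y^B_z .$$

The walk continues at this argument of the gate. It cannot end at a constant, so it ends at an input. □

## 4. Complexity Theory

We first construct pairs of loads whose solutions differ at $o$, although Alice's load exceeds Bob's at only one distant site.

For $i\ge0$, *corridor* $i$ consists of columns $6i+1$ and $6i+2$. For $i\ge0$ and $j\ge1$ with $i+j$ even, *rung* $(i,j)$ is the rectangle

$$[6i+1,6i+8]\times[6j+1,6j+2].$$

Define $\zeta\in\{1,2,3\}^\Lambda$ as follows.

* Put $\zeta=1$ at $(1,1)$ and $(2,1)$, and at the top left and bottom right corners of every rung.
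* Put $\zeta=3$ at $(6i+4,6j+1)$ and $(6i+4,6j+2)$, for $i\ge0$ and $j\ge1$ with $i+j$ odd.
* Put $\zeta=2$ elsewhere.

In every row but the first, any two sites with $\zeta=1$ have a site with $\zeta=3$ between them. No site with $\zeta=3$ lies in or next to a corridor or rung.

**Lemma 4.1.** *For every nonnegative integer vector $v$,*

$$u^*(\zeta+Mv)\ge v,\qquad u^*(3\cdot\mathbf 1+Mv)\le v .$$

*Proof.* The second inequality holds because $v$ is a solution. For the first we use Dhar's argument on forbidden subconfigurations [5]. Let $u=u^*(\zeta+Mv)$, and suppose that $v-u$ has a positive maximum, attained on the set $A$. For $x\in A$,

$$3\ge\zeta_x+(M(v-u))_x\ge\zeta_x+4-\deg_A(x),$$

so $\zeta_x<\deg_A(x)$.

Take a maximal horizontal run in the top row of $A$. If the run is a single site or lies in row $1$, an endpoint has degree at most one, which is impossible. Otherwise both endpoints have degree at most two, so both have $\zeta=1$. Between them is a site with $\zeta=3$ and degree at most three, a contradiction. □

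Let $0=j_{-1}<j_0<\dots<j_T$, with $i+j_i$ even for $i\ge0$. *Piece* $i$ is the union of rung $(i,j_i)$ and the part of corridor $i$ in rows $6j_{i-1}+1,\dots,6j_i+2$. The union $S$ of pieces $0,\dots,T$ is a **ridge**. It is a staircase of width two from $o$ to its **end**

$$z=(6T+8,\,6j_T+2).$$

We always assume $S\subset\Lambda$.

Let $\Lambda_0$ be the set of sites of $\Lambda$ in corridors or rungs with $x_1\ge7$ and $x_2\ge2$. A set of **pits** is a set $P\subset\Lambda_0$ whose sites are at $\ell_1$-distance at least three from each other and at least two from $S$.

**Lemma 4.2.** *The field $X=\mathbf 1_S-\mathbf 1_P$ satisfies $\zeta_x+(MX)_x\le3$ for every $x\ne z$.*

*Proof.* For $x\in S$ we have $(MX)_x=4-\deg_S(x)$ and $\zeta_x\le2$. The degree is at least three, except at $z$, at $(1,1)$ and $(2,1)$, and at the top left and bottom right corners of the rungs of $S$. At the exceptional sites other than $z$, the degree is two and $\zeta_x=1$.

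For $x\notin S$, the number $(MX)_x$ is at most the number of neighbouring pits. This is at most one, and it is zero when $\zeta_x=3$. □

We now randomize the ridge and the pits. A **profile** is an integer sequence $p=(p_0,\dots,p_T)$ with $p_0=0$ and increments in $\{0,1\}$. Put $W=2^{16}$, and assume

$$L\ge30T+12W+20. \tag{4.1}$$

We use independent *labels*: fair bits $\beta_k$, and variables $\rho_x,\tau_x$ uniform on $[0,1]$ for $x\in Z^2$. Define the ridge by

$$j_i=2+3i+2p_i+2(\beta_i+\dots+\beta_{i+W-1}). \tag{4.2}$$

For $i\ge1$ we have $j_i-j_{i-1}\in\{1,3,5,7\}$, and (4.1) ensures that the ridge fits in $\Lambda$.

If $x\in\Lambda_0$ lies in or next to piece $i$, then $6i\le x_1\le6i+9$ and $x_2-3\le6j_i\le x_2+42$. This leaves at most two values of $i$, and for each at most four values of the binomial sum in (4.2). Each value has probability at most $W^{-1/2}$. Therefore

$$\Pr[x\text{ lies in or next to }S]\le8W^{-1/2}=1/32. \tag{4.3}$$

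Call $x\in\Lambda_0$ *free* if it is not in or next to $S$, and $\rho_x$ is the strict minimum of $\rho$ on the 13 sites within $\ell_1$-distance two of $x$. By (4.3), $f_x:=\Pr[x\text{ is free}]>1/14$. Declare $x$ a pit if it is free and

$$\tau_x<\theta_x:=\frac{\Pr[x\in S]+1/64}{f_x}.$$

Let $X^p$ be the resulting field. It satisfies Lemma 4.2, and for every $x\in\Lambda_0$,

$$\mathbb E X^p_x=-\frac1{64},\qquad f_x\min\{\theta_x,1-\theta_x\}\ge\frac1{64}. \tag{4.4}$$

Outside $\Lambda_0$, the field depends only on $j_0$. Thus *the mean of $X^p$ does not depend on $p$*.

Suppose that two profiles $p,p'$ agree up to the index $I$. We couple $X^p$ and $X^{p'}$ by giving them the same $\rho$ and $\tau$, and the same bits $\beta_k$ for $k<I+W$. The remaining bits of $X^{p'}$ are fresh and independent. Put

$$A_i(p)=(6i,\,18i+12p_i),\qquad \kappa=60W,$$

and let $B(p,I)$ be the set of sites within distance $\kappa$ of some $A_i(p)$ with $i>I$.

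We give each label a position. The labels $\rho_x,\tau_x$ sit at $x$. The bit $\beta_k$ of $X^p$ sits at $A_{\min(k,T)}(p)$, and a fresh bit sits at the corresponding point for $p'$. The coupling then has two properties.

**(A)** The fields $X^p$ and $X^{p'}$ agree outside $B(p,I)\cup B(p',I)$.

**(B)** The values of both fields at $x$, and whether $x$ is free, depend only on labels within distance $\kappa$ of $x$.

Indeed, piece $i$ and its neighbours lie within $12W+50$ of $A_i$. Pieces $0,\dots,I$ of the two ridges coincide, so the thresholds $\theta_x$ also agree outside the two sets. This gives (A). Piece $i$ uses only bits with indices from $i-1$ to $i+W-1$, and consecutive points $A_i$ are at most $30$ apart. For a shared bit, the points for $p$ and $p'$ are at most $12W$ apart. This gives (B).

The field is hidden from each player by a mask. Put $Q=100n$. Given a random integer field $X$, let $b$ be uniform on $\{0,\dots,Q-1\}^\Lambda$ and independent of $X$. Give $b$ to Bob and

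$$a=(b+X)\bmod Q \tag{4.5}$$

to Alice. For a fixed protocol, let $\Pi(X)$ be the law of its output. We use the same notation when $X$ takes values in any finite abelian group, with a uniform mask in that group.

The next lemma adapts the argument of [4] for approximating the maximum norm.

**Lemma 4.3.** *Let $X=(X_1,\dots,X_d)$ have independent components with laws $\mu_s$ on finite abelian groups. Suppose that for each $s$ there are jointly distributed $\xi_0,\dots,\xi_{2r}$, each with law $\mu_s$, such that $\sum_i(-1)^i\xi_i$ has law $\nu_s$. Let $Z^s$ be obtained from $X$ by replacing its $s$th component with an independent sample of $\nu_s$. Then every protocol of cost $C$ satisfies*

$$\frac1d\sum_{s=1}^d\operatorname{TV}\big(\Pi(X),\Pi(Z^s)\big)\le4r\sqrt{C/d}.$$

*Proof.* By convexity we may fix the shared coins. Independently for each $s$, sample the $\xi_i$ and an independent uniform group element $g_0$. Form the chain

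$$g_{i+1}=g_i+(-1)^i\xi_i,\qquad 0\le i\le2r.$$

By *edge* $i$ we mean the input pair $\{g_i,g_{i+1}\}$, with the element of odd index given to Alice. Every edge is a masked sample of $\mu_s$.

Choose $D_s$ uniformly from $\{1,\dots,2r\}$ and a fair bit $\epsilon_s$. Use edge $D_s-\epsilon_s$ in component $s$. Let $Y$ be the transcript, and let $J_s$ be the mutual information of $Y$ and $\epsilon_s$, given all chains and all $D_t$. The bits are independent, so $\sum_sJ_s\le C$.

Fix $s$, and condition on all chains and on $D_t$ for $t\ne s$. Each bit $\epsilon_t$ with $t\ne s$ then affects the input of only one player. Hence the law of the transcript, when component $s$ has input $(a,b)$, has the product form

$$P_{ab}(y)=\phi_a(y)\psi_b(y).$$

Write $P^i$ for this law on edge $i$. Lemma 2.4, the triangle inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathfrak h^2(P^0,P^{2r})\le2r\sum_{i=1}^{2r}\mathbb E\,\mathfrak h^2(P^{i-1},P^i)\le4r^2J_s .$$

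Let $(a,b)=(g_1,g_0)$ and $(a',b')=(g_{2r+1},g_{2r})$ be the first and last edges. The product form and the inequality $\psi_b+\psi_{b'}\ge2\sqrt{\psi_b\psi_{b'}}$ give

$$\mathfrak h^2(P_{ab},P_{a'b})+\mathfrak h^2(P_{ab'},P_{a'b'})\le2\,\mathfrak h^2(P_{ab},P_{a'b'}).$$

Therefore $\mathbb E\operatorname{TV}(P_{ab},P_{a'b})\le4r\sqrt{J_s}$. The pair $(a,b)$ is a masked sample of $\mu_s$, and $(a',b)$ is a masked sample of $\nu_s$. Removing the conditioning and averaging over $s$ proves the lemma. □

We now show that the equality of means in (4.4) provides the required chains.

**Lemma 4.4.** *For $s=1,\dots,d$, let $p^s$ be a profile agreeing with $p$ up to $I_s$. Suppose that the sets $B_s=B(p^s,I_s)$ are more than $4\kappa$ apart, and let $\Gamma_s\subset B_s$ be fixed sets. Under the above coupling, let $Z^s$ equal $X^{p^s}$ on $\Gamma_s$ and $X^p$ elsewhere. Then every protocol of cost $C$ satisfies*

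$$\frac1d\sum_{s=1}^d\operatorname{TV}\big(\Pi(X^p),\Pi(Z^s)\big)\le c_1\sqrt{C/d},$$

*where $c_1$ is an absolute constant.*

*Proof.* Let $\Lambda_s$ be the set of sites within $2\kappa$ of $B_s$. Condition on the labels of $X^p$ that are farther than $\kappa$ from every $B_s$, and on the mask outside $\bigcup_s\Lambda_s$.

By (B), the field $X^p$ is now fixed outside $\bigcup_s\Lambda_s$, and its restrictions to the sets $\Lambda_s$ are independent. Let $\mu_s$ and $\nu_s$ be the conditional laws of $X^p$ and $Z^s$ on $\Lambda_s$, reduced modulo $Q$. It suffices to verify the hypothesis of Lemma 4.3 with a constant $r$.

Put $\delta=Z^s-X^p$. By (B), its law is unaffected by the conditioning, and its entries at sites more than $2\kappa$ apart are mutually independent. Moreover, $\delta$ is supported in $\Gamma_s\cap\Lambda_0$, we have $|\delta_x|\le2$, and $\mathbb E\delta_x=0$ by (4.4).

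Colour the sites by their coordinates modulo $2\kappa+1$. Independently at each site, choose a uniformly random set of $|\delta_x|$ slots from $\{1,\dots,128\}$. For each colour and slot, define a field $\gamma$ as follows. If $x$ has that colour and has chosen that slot, put $\gamma_x=\operatorname{sign}\delta_x$. Otherwise put $\gamma_x=0$.

Then $\delta$ is the sum of these $r=128(2\kappa+1)^2$ fields. Each of them has independent entries. Since $\mathbb E\delta_x=0$,

$$\Pr[\gamma_x=1]=\Pr[\gamma_x=-1]=:\varepsilon_x\le1/64 .$$

We claim that each $\gamma$ has the law of a difference of two samples of $\mu_s$. Take a new sample of the unconditioned labels, giving a field $\xi$. At every site with $\varepsilon_x>0$, transform $\tau_x$ by exchanging the intervals

$$[\theta_x-\varepsilon_x/f_x,\ \theta_x)\qquad\text{and}\qquad[\theta_x,\ \theta_x+\varepsilon_x/f_x).$$

Here $\theta_x$ and $f_x$ refer to $p$, and both intervals lie in $[0,1]$ by (4.4). The transformation preserves the law of the labels, so the new field $\xi'$ also has law $\mu_s$.

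The label $\tau_x$ affects only the value at $x$, and only when $x$ is free. That value therefore changes by $+1$ or by $-1$ with probability $\varepsilon_x$ each. These changes are independent by (B), since the sites have one colour. This proves the claim.

Now sample $X^p$ and all the fields $\gamma$ jointly. For each $\gamma$, draw a pair $(\xi,\xi')$ from the law just constructed, conditioned on $\xi'-\xi=\gamma$. Every $\xi$ and $\xi'$ still has marginal law $\mu_s$, and on $\Lambda_s$,

$$Z^s=X^p+\sum_\gamma(-\xi+\xi').$$

This is the required alternating sum. □

**Theorem 4.1.** *For every sufficiently large $L$ there is a $T$ satisfying (4.1) with the following property. Suppose that for every profile $p$, a protocol given the masked field $X^p$ outputs the end of the ridge with probability at least $3/5$. Then its cost is $\Omega(L/\log^2L)$.*

*Proof.* Put

$$d=2^h,\quad R=10(h+1),\quad H=(h+1)(R+1),\quad K=4\kappa,\quad T=dKH,$$

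with $h$ as large as (4.1) permits. Then $d=\Omega(L/\log^2L)$.

Let $c=(c_J)$ be indexed by the dyadic subintervals $J$ of $\{1,\dots,d\}$, with entries in $\{0,\dots,R+1\}$. Define

$$\sigma_t=\sum_{J\ni t}c_J,\qquad p_i(c)=\Big\lfloor\frac1H\sum_{k=1}^i\sigma_{\lceil k/(KH)\rceil}\Big\rfloor .$$

Since $0\le\sigma_t\le H$, the sequence $p(c)$ is a profile.

Partition $\{s,\dots,d\}$ into at most $h+1$ dyadic intervals, and let $\chi_s$ be the indicator vector of this partition. Put $I_s=(s-1)KH$. Let $\mathcal C$ be the set of vectors $c$ with entries in $\{1,\dots,R\}$.

Fix $c\in\mathcal C$ and a sign, and let $p^s=p(c\pm\chi_s)$. Then $p^s$ agrees with $p(c)$ up to $I_s$. For $s<s'$ and $i'>I_{s'}$,

$$|p^s_{i'}-p^{s'}_{i'}|=(s'-s)K. \tag{4.6}$$

Suppose that $A_i(p^s)$ and $A_{i'}(p^{s'})$ were within $6\kappa$ of each other. Then $|i-i'|\le\kappa$, so $A_{i'}(p^s)$ and $A_{i'}(p^{s'})$ would be within $36\kappa$. But by (4.6) they are at least $12K=48\kappa$ apart. Hence the sets $B(p^s,I_s)$ are more than $4\kappa$ apart, and Lemma 4.4 applies for either sign.

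Choose $(c,s)$ uniformly among the pairs for which both $c$ and $c'=c+\chi_s$ lie in $\mathcal C$. These form at least $9/10$ of $\mathcal C\times\{1,\dots,d\}$. The pair $(c',s)$ is uniform on a set of the same size. Put $p=p(c)$ and $p'=p(c')$.

Let $Z$ equal $X^{p'}$ on $B(p',I_s)$ and $X^p$ elsewhere. By (A), the same field equals $X^p$ on $B(p,I_s)\setminus B(p',I_s)$ and $X^{p'}$ elsewhere. The coupling is symmetric in $p$ and $p'$. We may therefore apply Lemma 4.4 once with $c$ fixed and once with $c'$ fixed. The triangle inequality through $\Pi(Z)$ gives

$$\mathbb E\operatorname{TV}\big(\Pi(X^p),\Pi(X^{p'})\big)\le\frac{20}9\,c_1\sqrt{C/d}.$$

On the other hand, $p'_T-p_T\ge K>W$, so by (4.2) the two ridges have disjoint sets of possible ends. Each total variation distance on the left is thus at least $3/5-2/5$. It follows that $C=\Omega(d)$. □

We can now prove the main result.

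**Theorem 4.2.** *Consider (1.1)–(1.2) with the five-point Laplacian. Every order-preserving algorithm that approximates $u^*_o(\eta)$ with error less than $1/2$ for all $\eta\in\{0,\dots,n^3\}^\Lambda$ has time*

$$\Omega\big(\sqrt n/\log^3n\big).$$

*Conversely, on these loads $u^*$ can be computed exactly in time $O(\sqrt n\log n)$ with elementary gates alone.*

*Proof.* Let $w_x=2Q\,x_2(L+1-x_2)$, so that $Mw\ge4Q$. Given the inputs (4.5) with $X=X^p$, the players separately form

$$\eta^A=\zeta+M(w+a),\qquad \eta^B=3\cdot\mathbf 1+M(w+b). \tag{4.7}$$

These loads are nonnegative integers of size $O(n^2)$.

With probability at least $1-n/Q=0.99$, the reduction modulo $Q$ has no effect, and $a-b=X^p$. In that case Lemma 4.1 gives

$$u^*_o(\eta^A)\ge w_o+a_o=w_o+b_o+1\ge u^*_o(\eta^B)+1 .$$

The algorithm therefore has a larger output for Alice. By Lemma 4.2,

$$\eta^A-\eta^B=\zeta-3\cdot\mathbf 1+MX^p\le0$$

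at every site except $z$. So if the algorithm has time $D$, Lemma 3.1 finds $z$ with $O(D)$ comparisons.

We may assume $D\le L$. In each comparison, each player's number has at most $Q^n$ possible values. Replace the numbers by their ranks in the union of these two sets. The ranks have $O(n\log n)$ bits. By Lemma 2.2, each comparison can then be made with error probability $1/n$ at cost $O(\log n)$.

On all inputs, we stop the protocol after the allotted number of comparisons. It has cost $O(D\log n)$ and finds $z$ with probability $0.99-o(1)$. Theorem 4.1 now gives the lower bound.

For the upper bound, represent $\eta_x$ by $n^3$ bits, its value being the largest index of a bit equal to one, or zero if there is none. For each $y$ and $k$, the statement $u^*_y\ge k$ is a monotone Boolean function of these bits. Apply the bisection in Lemma 3.1 to the whole mesh, with the $t_x$ taken as multiples of $1/(n+1)$. Since

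$$u^*_x\le n^3x_2(L+1-x_2)\le n^4, \tag{4.8}$$

all the numbers compared have $O(\log n)$ bits. Thus $O(L\log n)$ bits suffice to find a site where Alice's load is larger, and she then announces that load. Lemma 2.3 gives a monotone circuit of this depth. We feed it the threshold bits of $\eta$ and sum the outputs over $k\le n^4$, which takes a further time $O(\log n)$. □

## 5. Applications

Each iteration of Method 3.1 takes time $O(\ell+\log n)$ when $\varsigma$ is polynomial in $n$. Theorem 4.2 therefore gives the following bound.

**Corollary 5.1 (multisplitting).** *Suppose that Method 3.1, with polynomially many subdomains, attains error below $1/2$ for (1.1)–(1.2) on all loads in $\{0,\dots,n^3\}^\Lambda$. Then it needs*

$$\Omega\left(\frac{\sqrt n}{(\ell+\log n)\log^3n}\right)$$

*iterations.*

In particular, suppose that the mesh is covered by $\varsigma$ squares of side $O(\sqrt{n/\varsigma})$. Then $\Omega(\sqrt\varsigma/\log^4n)$ synchronizations are necessary, whichever corrections of the permitted kind are used.

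The obstruction does not depend on non-uniqueness of the solution.

**Corollary 5.2 (contractive obstacles).** *There is a family of problems (1.1) with $M=I$ and $q=0$, indexed by $\eta\in\{0,\dots,n^3\}^\Lambda$, with the following properties. Each $m(u)_x$ is a nondecreasing function of $\eta_x$ and the neighbouring values of $u$. The map $m$ is a contraction in the maximum norm with constant $1-n^{-10}$. Approximating the unique solution within $1/4$ takes order-preserving time $\Omega(\sqrt n/\log^3n)$.*

*Proof.* For integer vectors $v$ and real vectors $u$, put

$$\Phi(v)_x=\Big\lfloor\frac{\eta_x+\sum_{y\sim x}v_y}4\Big\rfloor,\qquad \bar\Phi(u)=\int_0^1\Phi(\lfloor u+t\mathbf 1\rfloor)\,dt .$$

The map $\bar\Phi$ is nondecreasing and extends $\Phi$. Since $\Phi(v+\mathbf 1)\le\Phi(v)+\mathbf 1$, we have $\bar\Phi(u+c\mathbf 1)\le\bar\Phi(u)+c\mathbf 1$ for $c\ge0$. Hence $\bar\Phi$ is nonexpansive. Take $m=(1-n^{-10})\bar\Phi$.

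By Lemma 2.1 and (4.8), the iterates $\Phi^k(0)$ reach $u^*$ within $n^5$ steps. The iterates $m^k(0)$ stay in $[0,u^*]$ and increase to the unique solution. Each step adds at most $n^{-6}$ to the distance between the two sequences. The unique solution is therefore within $1/n$ of $u^*$, and Theorem 4.2 applies. □

In the sandpile on $\Lambda$, a site with at least four grains topples by sending one grain in each direction. Grains leaving $\Lambda$ are lost. The prediction problem asks whether a given site ever topples.

**Corollary 5.3 (sandpile prediction).** *Consider sandpiles on a square of $n$ sites with heights at most $n^3$, given by the bits $[\eta_x\ge k]$. Every circuit of binary AND and OR gates that decides whether the corner site topples has depth $\Omega(n^{1/6}/\log^2n)$.*

*Proof.* Start with the construction on a square of side $L$, with $Q=100L^2$, and put $E=4Q(L+2)+1$. Place it in columns $1,\dots,L$ and rows $E+1,\dots,E+L$ of any square of side at least $E+L+1=O(L^3)$.

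Extend the ridge down columns $1$ and $2$ to the first row. Put $b=0$ at all new sites. Put $a=1$ on the extension of the ridge and $a=0$ at the other new sites. Set $\zeta=1$ at the two new bottom sites of the ridge. Set $\zeta=2$ at the two former bottom sites and at all other new sites. The proofs of Lemmas 4.1 and 4.2 are unchanged.

Replace $w$ by $w_x=\omega(x_2)$, where $\omega(0)=\omega(1)=0$ and

$$\omega(j+1)-2\omega(j)+\omega(j-1)=\begin{cases}1,&1\le j<E,\\-4Q,&E\le j\le E+L+1,\\0,&j>E+L+1.\end{cases}$$

The choice of $E$ makes $\omega$ nondecreasing, and $\omega=O(E^2)$.

The loads (4.7) are still nonnegative. In rows $E,\dots,E+L+1$ this follows from $Mw\ge4Q$. Above these rows, $Mw\ge0$ and $Ma=Mb=0$. Below them, $Mw\ge-1$ and $Mb=0$. There $Ma\ge1$ on the ridge, while $Ma\ge-1$ and $\zeta=2$ off it. The loads also satisfy the required upper bound.

At the corner we have $w=b=0$ and $a=1$. By Lemma 4.1, it topples for Alice and not for Bob. Walking backwards through a monotone Boolean circuit costs $O(1)$ bits per level. Theorem 4.1 gives depth $\Omega(L/\log^2L)$, and we may take $L=\Omega(n^{1/6})$. □

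**Corollary 5.4 (planar local search).** *Alice and Bob hold integer functions $F$ and $G$ on the $L\times L$ grid, bounded in absolute value by $400L^3$. Finding a local maximum of $F+G$ with probability at least $2/3$ requires $\Omega(L/\log^2L)$ bits of communication. Deterministically, $O(L\log L)$ bits suffice.*

*Proof.* Put $\varphi(x)=x_1+x_2$, $F=\varphi\,(2a-1)$ and $G=-2\varphi\,b$. When $a-b=X^p$, the sum $F+G$ equals $\varphi$ on the ridge, $-3\varphi$ at the pits, and $-\varphi$ elsewhere.

Every ridge site other than $z$ has a right or upper neighbour on the ridge, where the sum is larger. Every site off the ridge has a left or lower neighbour that is not a pit. Indeed, if it has both neighbours, they are at $\ell_1$-distance two and cannot both be pits. If it has only one, that neighbour lies in the first row or column, which contains no pits. The sum is larger at such a neighbour.

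Hence $z$ is the only local maximum. The protocol finds it with probability at least $0.99\cdot2/3>3/5$, and Theorem 4.1 applies. The upper bound follows from the bisection in Lemma 3.1. □

## 6. Conclusion

We have determined, up to logarithmic factors, the order-preserving parallel complexity of the least nonnegative solution of (1.1)–(1.2), for the five-point Laplacian and integer loads up to $n^3$. It is of the order of the mesh diameter, whereas the linear system with the same matrix needs only logarithmic time. Any scalable method for this problem must therefore use operations outside the order-preserving model.

The argument needs loads that grow polynomially with $n$, because of the mask (4.5). It does not settle the corresponding question for sandpiles of bounded height, or for the cubic obstacle used in the experiments of [14].
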